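# Fixed candidate lists for multi-label conformal prediction: sharp bounds with and without label interactions

Claude

*Autonomous unpublished manuscript*

**Abstract.** In multi-label classification with $c$ labels, the Label Powerset approach to conformal prediction returns every label set whose non-conformity score is below a calibrated threshold. Najjar, Berthou and Vorobieva compute this prediction set exactly by sorting the labels and pruning a tree. We ask whether the sorting alone is enough. How long must a list of candidates be, if it is fixed from the ranking and the predicted labels, and must contain every prediction set with at most $K$ elements? Without label interactions, the worst case over all $c$ is $K\exp((2+o(1))\sqrt{\ln K})$. One explicit list attains this for all $K$ at once, whereas no list ordered by additive rank weights is even polynomial. With binary interactions, the answer is $K^{2+o(1)}$ when the number of predicted labels is bounded, and $K^{3+o(1)}$ when the predicted labels are only assumed pairwise compatible. With neither assumption, it is exponential in $c$ already for $K=1$.

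**Keywords:** Multi-label Classification · Inductive Conformal Prediction · Label Powerset · Non-adaptive Algorithms · Isotonic Regression

## 1 Introduction

A multi-label classifier assigns several labels to one instance, such as the topics of a document or the causes of an incident. Conformal prediction [13] equips it with a coverage guarantee by returning a family of plausible label sets. In the Label Powerset approach, each of the $2^c$ label sets receives a non-conformity score, and the prediction set consists of those below a threshold. The score of [12] also penalizes pairs of labels never seen together in training.

The difficulty is to find the conforming label sets without testing all of them. The work [9] does so for scores without interactions. Najjar, Berthou and Vorobieva [10] allow interactions, and measure efficiency by the *usefulness ratio*, the proportion of generated vectors that belong to the prediction set. Their algorithm PBECP has ratio $\Omega(1/c)$ when the predicted labels carry no penalty.

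The trees of [10] are built from ordinal information about the classifier's output, but the numerical scores decide which nodes are visited. It is natural to ask what this steering contributes. If a short list of candidates could be fixed from the ordinal information, the search would become a batch of independent tests.

Such lists are used in other fields, without interactions. Multi-probe hashing [8] and the decoder ORBGRAND [5] give a weight to each rank and sort candidates by total weight. The orders of [7,14] are tuned to a given channel, and that of [7] achieves its capacity. These analyses concern averages under a known distribution. We are not aware of an earlier bound on the length of such a list that is near-optimal for every input, nor of any treatment of interactions.

The present work determines the optimal length in both situations. Section 2 states the problem. Section 3 constructs and analyzes the list for scores without interactions. Section 4 gives matching upper and lower exponents for scores with interactions.

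## 2 Problem Statement

### 2.1 Preliminaries

Write $[c]=\{1,\dots,c\}$. Fix $\phi>0$ and $\lambda>0$. Given the classifier's output $\hat y\in[0,1]^c$ and parameters $\mu_{i,j}\in\{0,1\}$, the score of [12] is

$$s(y)=\sum_{i=1}^c|\hat y_i-y_i|^\phi+\lambda\sum_{1\le i\le j\le c}\mu_{i,j}y_iy_j .\tag{1}$$

For a calibrated threshold $q$, the prediction set is $C=\{y\in\{0,1\}^c\mid s(y)\le q\}$. As in [10], it must be computed exactly.

Let $P=\{i\mid \hat y_i>1/2\}$ be the set of predicted labels, and $l_0=|P|$. We describe a label set by its *flip set* $S$, the set of labels on which it disagrees with $P$. Flipping label $i$ costs

$$w_i=\max(\hat y_i,1-\hat y_i)^\phi-\min(\hat y_i,1-\hat y_i)^\phi .$$

We number the labels by **increasing** $|\hat y_i-1/2|$, so that $0\le w_1\le\dots\le w_c\le1$. Any vector satisfying these inequalities is called a *cost vector*. Up to a constant, the score is

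$$w(S)+\pi(S),\qquad w(S)=\sum_{i\in S}w_i,\qquad \pi(S)=\lambda\sum_{i\le j,\ \ i,j\in P\triangle S}\mu_{i,j}.\tag{2}$$

We write $T\preceq S$ if there is an injection $f:T\to S$ with $f(i)\ge i$ for all $i$. This standard partial order (see for example [4]) implies $w(T)\le w(S)$ for every cost vector.

### 2.2 Main Contribution and General Setting

**Definition 1.** *The frame of an input is $F=(c,P,\mu)$, with the labels numbered as above. It is compatible if $\pi(\emptyset)=0$.*

Compatibility is the optimal case "$l_1=l_0$" of [10].

**Definition 2.** *A list algorithm generates flip sets in an order that depends only on the frame. It may stop by any rule, provided that all of $C$ has been generated.*

**Definition 3.** *The rank of a flip set $S$ is*

$$\rho_F(S)=\min_w\ \mathrm{Card}\{T\subseteq[c]\mid w(T)+\pi(T)\le w(S)+\pi(S)\},\tag{3}$$

*where $w$ ranges over cost vectors. We set $U_F(K)=\mathrm{Card}\{S\mid\rho_F(S)\le K\}$.*

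A small perturbation of $w$ cannot enlarge the set in (3). The minimum is therefore attained by a positive, strictly increasing $w$, and every such $w$ comes from some $\hat y$ with frame $F$. Thus $U_F(K)$ is the size of the union of all prediction sets with frame $F$ and at most $K$ elements.

**Proposition 1.** *Let $K\ge1$ be an integer.*

1. *Every list algorithm generates at least $U_F(K)$ vectors on some input with frame $F$ and $1\le|C|\le K$.*
2. *On every input, at least $\min(K,|C|)$ elements of $C$ have rank at most $K$.*

*Proof.* For the first claim, take the last set of rank at most $K$ in the list, and an input that attains its rank. For the second, perturb $w$ so that all scores become distinct and all strict inequalities between scores persist. The $\min(K,|C|)$ sets of lowest perturbed score belong to $C$ and have rank at most $K$. □

**Algorithm 1** List scan

**Input:** $\hat y,\mu,q$, a list, and a non-decreasing function $n$ such that the first $n(K)$ entries include all sets of rank at most $K$
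**Output:** $C$

```
1: K ← 1
2: loop
3:     E ← the conforming sets among the first n(K) entries
4:     if Card(E) < K then return E
5:     K ← 2K
```

*The tests at line 3 are independent of each other.*

By Proposition 1, $|E|\ge\min(K,|C|)$, so the returned set is $C$. If $C\ne\emptyset$, at most $n(2|C|)$ vectors are generated. Sorting the list by rank allows $n=U_F$. Hence $U_F$ governs the best usefulness ratio of a list algorithm. Table 1 gives our results, in which $c$ is unrestricted and $K\to\infty$.

| Frames | $\sup_F U_F(K)$ | Best ratio guaranteed for $1\le\mathrm{Card}(C)\le K$ | Propositions |
|---|---|---|---|
| $\mu=0$ | $Ke^{(2+o(1))\sqrt{\ln K}}$ | $e^{-(2+o(1))\sqrt{\ln K}}$ | 7 |
| $l_0$ bounded | $K^{2+o(1)}$ | $K^{-1+o(1)}$ | 10, 12 |
| compatible | $K^{3+o(1)}$ | $K^{-2+o(1)}$ | 10, 12 |
| all | $\infty$ | $0$ | 13 |

Table 1: Optimal performance of list algorithms.

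## 3 Isotonic List Conformal Prediction (ILCP): an optimal list in the absence of interactions

In this section $\mu=0$. Rescaling $w$ then changes nothing, so any non-negative non-decreasing $w$ may be used in (3). Labels above $\max S$ can be given prohibitive costs, so the rank depends neither on $c$ nor on $P$. We denote it by $\rho_0(S)$, and let $U_0(K)$ count the finite sets of positive integers with $\rho_0(S)\le K$.

### 3.1 Definition of the list

Let $h(p)=-p\ln p-(1-p)\ln(1-p)$. The *density* of $S$ in an interval $I$ is $|S\cap I|/|I|$. The linear pieces of the least concave majorant of $i\mapsto|S\cap[i]|$ cut $[\max S]$ into intervals, called *blocks*. This is the unique partition into intervals such that:

- the densities strictly decrease from one block to the next;
- no initial segment of a block has a larger density than the block.

**Definition 4.** *On a block of density $\sigma$, set $p_i=\min(\sigma,1/2)$. The isotonic entropy of $S$ is*

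$$H(S)=\sum_{i\le\max S}h(p_i),\qquad H(\emptyset)=0 .$$

*The isotonic list contains all finite sets in non-decreasing order of $H$.*

The vector $p$ is the isotonic regression [2] of the indicator of $S$, capped at $1/2$. Sorting by a fitted entropy is the principle of universal guessing [1]. The regret bounds of [6] for the isotonic model grow with $c$, whereas we need bounds in terms of the rank alone.

| $S$ | ∅ | {1} | {2} | {1,2} | {3} | {1,3} | {2,3} | {1,2,3} | {4} | {5} | {1,4} |
|---|---|---|---|---|---|---|---|---|---|---|---|
| $e^{H(S)}$ | 1 | 2 | 4 | 4 | 6.75 | 8 | 8 | 8 | 9.48 | 12.21 | 13.5 |

Table 2: The beginning of the isotonic list.

**Proposition 2.**

1. *For every block $I$ and every non-negative non-decreasing $w$, we have $\sum_{i\in I}p_iw_i\le w(S\cap I)$.*
2. *$\rho_0(S)\le e^{H(S)}$ and $|S|\le H(S)/\ln2$.*
3. *If $T\preceq S$, then $H(T)\le H(S)$.*

*Proof.* On a block of density $\sigma$, the partial sums of $1_{i\in S}-\sigma$ are non-positive and end at zero. Summation by parts gives $\sigma\sum_{i\in I}w_i\le w(S\cap I)$, which proves the first claim.

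Consider the random subset of $[\max S]$ containing each $i$ independently with probability $p_i$. It equals $T$ with probability $e^{-v(T)-z}$, where

$$v_i=\ln\frac{1-p_i}{p_i},\qquad z=-\sum_i\ln(1-p_i).$$

The vector $v$ is non-negative and non-decreasing. Summing block by block gives $v(S)+z=H(S)$. Every $T$ with $v(T)\le v(S)$ thus has probability at least $e^{-H(S)}$, so there are at most $e^{H(S)}$ such sets. Moreover, $S$ has probability at most $2^{-|S|}$. This proves the second claim.

Finally, let $p'$ be the vector associated with $T$, extended by zeros. Gibbs' inequality and the first claim give

$$H(T)\le\sum_ip'_iv_i+z\le v(T)+z\le H(S).\qquad\square$$

### 3.2 Lower bound of the rank

We now show that $e^{H(S)}$ is close to the rank. The first step is a converse to the Chernoff bound, proved by the usual hybrid argument. We write $\mathrm{Ent}$ for Shannon entropy in nats.

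**Proposition 3.** *Let $X=(X_1,\dots,X_d)$ have independent coordinates in finite sets $\Omega_1,\dots,\Omega_d$, and let $M=\sum_j|\Omega_j|$. Let $f(x)=\sum_jf_j(x_j)$ and $t\ge\mathbb Ef(X)$. Then $\mathcal A=\{x\in\prod_j\Omega_j\mid f(x)\le t\}$ satisfies*

$$|\mathcal A|\ge\frac{e^{\mathrm{Ent}(X)}}{4M}.$$

*Proof.* For $\beta\ge0$, let $\nu_\beta(x)=e^{-\beta f(x)}/Z_\beta$ be the normalized product measure. Gibbs' inequality gives $\mathrm{Ent}(X)\le\beta t+\ln Z_\beta$. Hence

$$\nu_\beta(x)\le e^{-\mathrm{Ent}(X)}\quad\text{for all }x\notin\mathcal A.\tag{4}$$

If $\nu_0(\mathcal A)\ge1/2$, the result is immediate. Otherwise, note that $\mathcal A$ contains all minimizers of $f$, so $\nu_\beta(\mathcal A)\to1$ as $\beta\to\infty$. Choose $\beta$ with $\nu_\beta(\mathcal A)=1/2$.

Draw $Y$ and $Y'$ independently from $\nu_\beta$. Let $Y^{(j)}$ take its first $j$ coordinates from $Y'$ and the others from $Y$. Each $Y^{(j)}$ has law $\nu_\beta$. With probability $1/4$ we have $Y\in\mathcal A$ and $Y'\notin\mathcal A$. In that case, some $Y^{(j)}$ lies outside $\mathcal A$ and differs from a point of $\mathcal A$ only in coordinate $j$. For each $j$ there are at most $|\mathcal A||\Omega_j|$ such points. By (4), $1/4\le|\mathcal A|Me^{-\mathrm{Ent}(X)}$. □

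Using one Bernoulli variable per label would lose a factor $\max S$, which is too large. We therefore compress the sparse parts of $S$ first.

**Proposition 4.** *Uniformly in $S$, as $H=H(S)\to\infty$,*

$$\ln\rho_0(S)\ge H-O(H^{1/3}\ln H).$$

*Proof.* Fix $w$ and put $\delta=H^{1/3}$. For $j\ge0$, define the *zone*

$$I_j=\{i\le\max S\mid e^{-(j+1)\delta}<p_i\le e^{-j\delta}\}.$$

Each zone is an interval and a union of blocks. Since $h(p)\ge p$ on $[0,1/2]$, we have $|I_0|\le He^\delta$. Call a non-empty zone with $j\ge1$ *sparse*. It satisfies $\sum_{I_j}p_i=|S\cap I_j|\ge1$, so it contributes at least $j\delta$ to $H$. There are therefore at most $\sqrt{2H/\delta}=O(H^{1/3})$ sparse zones.

*Compression of a sparse zone.* Let $m=|S\cap I_j|$ and $\ell=\lfloor e^{j\delta}\rfloor$. On $I_j$ we have $p_i\le1/\ell$, and $\ell\le|I_j|\le2me^\delta\ell$. Cut $I_j$ into consecutive cells $E_1,\dots,E_n$ of length $\ell$ and a shorter, possibly empty, cell $E_{n+1}$. Then $1\le n\le2me^\delta$. For $a\le n$, put $g(a)=w_{\max E_a}$.

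Draw $\xi\in I_j$ with probabilities $p_i/m$. If $\xi\in E_a$, set $X=\max(a-1,1)\in[n]$. Then $g(X)\le w'_\xi$, where $w'_i=\max(w_i,g(1))$.

The first block of $I_j$ has density at most $1/\ell$, so every element of $S\cap I_j$ is at least $\max E_1$. Hence $w'=w$ on $S\cap I_j$. Proposition 2, applied to $w'$, gives

$$m\,\mathbb Eg(X)\le\sum_{I_j}p_iw'_i\le w(S\cap I_j).\tag{5}$$

Each value of $X$ comes from at most $\ell$ values of $\xi$, except the value $1$. That value comes from at most $2\ell$ values and has probability at most $2/m$. Thus

$$m\,\mathrm{Ent}(X)\ge\sum_{I_j}p_i\ln\frac1{p_i}+m\ln\frac m\ell-2\ln2 .$$

For large $H$ we have $m\le2H$ and $\ell\ge m^2$, so $\binom\ell m\ge\ell^m/(2\,m!)$. Using $m!\le em(m/e)^m$ and $h(p)\le p\ln(e/p)$, we obtain

$$m\,\mathrm{Ent}(X)+\ln\binom\ell m\ge\sum_{I_j}h(p_i)-\ln(8em).\tag{6}$$

*Counting.* Apply Proposition 3 to the following independent variables:

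- for each $i\in I_0$, a Bernoulli variable of parameter $p_i$, with function $x\mapsto w_ix$;
- for each sparse zone, $m$ copies of its variable $X$, each with function $g$.

By Proposition 2 and (5), we may take $t=w(S)$. Also $M=O(H^2e^\delta)$.

Take $x\in\mathcal A$, and choose offsets $o_1<\dots<o_m$ in $[\ell]$ for each sparse zone. Build a set $T$ as follows. In $I_0$, take the labels with $x_i=1$. In a sparse zone, take for each $b\le m$ the $o_b$-th label of the cell selected by the $b$-th copy of $X$. Then $w(T)\le f(x)\le w(S)$.

The offsets within a zone are distinct, so $T$ determines both the offsets and $x$. The number of sets $T$ is therefore $|\mathcal A|\prod\binom\ell m$. By (6), its logarithm is at least $H-O(H^{1/3}\ln H)-\ln(4M)$. □

### 3.3 Length of the list

Let $V(x)=\mathrm{Card}\{S\mid H(S)\le x\}$. A block of length $n$ with $k$ elements has entropy $\eta(n,k)=n\,h(\min(k/n,1/2))$.

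We use Bizley's formula [3]. Let $1\le k_0\le n_0$ be coprime. Let $a_d$ count the binary words of length $dn_0$ with $dk_0$ ones whose initial segments all have density at most $k_0/n_0$. Then

$$1+\sum_{d\ge1}a_dz^d=\exp\left(\sum_{d\ge1}\frac1{dn_0}\binom{dn_0}{dk_0}z^d\right).$$

A finite set amounts to a choice of one such word for each of finitely many densities. Replace $z$ by the unit mass at $\eta(n_0,k_0)$, replace products by convolutions, and multiply over all densities. Since $\eta(dn_0,dk_0)=d\,\eta(n_0,k_0)$, this gives

$$V(x)=\sum_{m\ge0}\frac{\Lambda^{*m}([0,x])}{m!},\tag{7}$$

where $\Lambda$ puts mass $\frac1n\binom nk$ at $\eta(n,k)$ for each $1\le k\le n$.

**Proposition 5.** *As $x\to\infty$, we have $A(x):=\Lambda([0,x])=e^x(1+O(x^{-1/2}))$.*

*Proof.* Let $N^*=\lfloor x/\ln2\rfloor$, which lies between $x$ and $2x$ for large $x$. The function $\eta(n,k)$ increases with $n$, is at most $n\ln2$, and equals $n\ln2$ for $n\le2k$. So only the indices $k\le N^*$ contribute. For these, let $N_k\ge N^*$ be the largest $n$ with $\eta(n,k)\le x$. Since $\frac1n\binom nk=\frac1k\binom{n-1}{k-1}$,

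$$A(x)=\sum_{k\le N^*}\frac1k\binom{N_k}k .$$

If $N_k<2k$, then $N_k=N^*$ and $k>x/2$. These terms sum to at most $2e^x/x$.

Now let $N=N_k\ge2k$, and put $r(n)=n!\,(e/n)^n$. Then

$$\frac1k\binom Nk=\beta_k\,\frac{r(N)}{r(N-k)}\,e^{\eta(N,k)},\qquad\beta_k=\frac{k^{k-1}e^{-k}}{k!}.$$

Since $r(n)$ increases and $r(n)/\sqrt n$ decreases, the quotient lies between $1$ and $\sqrt{N/(N-k)}$. For $n\ge2k$, the derivative of $\eta$ in $n$ is $\ln\frac n{n-k}$, so

$$x-\ln\frac N{N-k}\le\eta(N,k)\le x.$$

The term therefore equals $\beta_ke^x(1+O(k/x))$. The $\beta_k$ form the Borel distribution of parameter $1$: they sum to $1$ and are $O(k^{-3/2})$. Both $\sum_{k>x/2}\beta_k$ and $\sum_{k\le2x}\beta_kk/x$ are thus $O(x^{-1/2})$. □

**Proposition 6.** *$\ln V(x)=x+2\sqrt x+O(x^{1/3})$.*

*Proof.* For $0<\tau\le1$, equation (7) and integration by parts give

$$\ln V(x)\le(1+\tau)x+(1+\tau)\int_0^\infty e^{-(1+\tau)u}A(u)\,du=(1+\tau)x+\frac1\tau+O(\tau^{-1/2}).$$

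Taking $\tau=x^{-1/2}$ proves the upper bound.

For the lower bound, let $x_0=x^{1/3}$. By Proposition 5, there is $\gamma=1-O(x^{-1/6})$ with $A(u)\ge\gamma e^u$ for all $u\ge x_0$. Let $\Lambda'$ have density $\gamma e^u$ on $[x_0,\infty)$. Its distribution function is at most $A$. Replacing one factor at a time shows that $\Lambda^{*m}([0,x])\ge\Lambda'^{*m}([0,x])$.

The measure $\Lambda'^{*m}$ has density $\gamma^me^u(u-mx_0)^{m-1}/(m-1)!$ for $u\ge mx_0$. Take $m=\lfloor\sqrt x\rfloor$ and integrate over $[x-1,x]$. By Stirling's formula,

$$V(x)\ge\gamma^me^{x-1}\frac{(x-1-mx_0)^{m-1}}{m!\,(m-1)!}=\exp\left(x+2\sqrt x-O(x^{1/3})\right).\qquad\square$$

### 3.4 ILCP algorithm

**Proposition 7.** *We have*

$$U_0(K)=K\exp\left(2\sqrt{\ln K}+O\big((\ln K)^{1/3}\ln\ln K\big)\right).\tag{8}$$

*For every $K$, all sets of rank at most $K$ lie in an initial segment of the isotonic list whose length also satisfies (8).*

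*Proof.* Put $x=\ln K$. By Proposition 2, $H(S)\le x$ implies $\rho_0(S)\le K$. By Proposition 4, $\rho_0(S)\le K$ implies $H(S)\le x+O(x^{1/3}\ln x)$. Apply Proposition 6 to both thresholds. □

ILCP is Algorithm 1 applied to the isotonic list, restricted to subsets of $[c]$.

The list is computed once, offline. In terms of flip sets, the prefix tree of [10] has root $\emptyset$, with the single child $\{1\}$. A set $S$ with maximum $m$ has the children $(S\setminus\{m\})\cup\{m+1\}$ and $S\cup\{m+1\}$, which are also the moves of [8]. By Proposition 2, $H$ is non-decreasing along this tree. Best-first search therefore produces the first $n$ entries with $O(n)$ heap operations and evaluations of $H$.

*Remark 1.* Pruning this binary tree with the true score generates at most $2|C|+1$ vectors. The factor $e^{(2+o(1))\sqrt{\ln K}}$ is thus the price of ignoring the numerical values. The same factor appears in Oppenheim's count of the unordered factorizations of the integers up to $K$ [11].

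*Remark 2.* In the language of decoding, suppose that $K$ error patterns are at least as likely as the true one. Then the isotonic list reaches it within $Ke^{(2+o(1))\sqrt{\ln K}}$ guesses, for every block length and every vector of reliabilities.

Additive orders, such as those of [5,7,8], have no comparable guarantee.

**Proposition 8.** *Let $d\ge1$ be an integer, and let $c$ be large enough in terms of $d$. In any list sorted by $\sum_{i\in S}\gamma_i$, with $0<\gamma_1\le\dots\le\gamma_c$, some set $S$ has position greater than $\rho_0(S)^d$.*

*Proof.* Suppose otherwise, and take $k$ even and large, with $k^2\le c$. We have

$$\rho_0(\{k^2\})^d\le(k^2+1)^d<\binom{k/2}{2d+1}.$$

So some $(2d+1)$-subset of $[k/2]$ comes after $\{k^2\}$, which gives $\gamma_{k^2}\le(2d+1)\gamma_{k/2}$.

Let $j=\lfloor k/(4d+2)\rfloor$. Every $j$-subset of $[k^2]$ then has weight at most $(k/2)\gamma_{k/2}$, and so precedes $[k]$. There are at least $k^j>2^{dk}$ such subsets, whereas $\rho_0([k])\le2^k$. □

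## 4 Lists under label interactions: the exponents 2 and 3

We return to the score (1). Write a flip set as $D\cup B$, where $D\subseteq P$ contains the removed labels and $B\subseteq[c]\setminus P$ contains the added ones. For fixed $D$, the penalty increases with $B$ under inclusion. Implicit constants may depend on $\lambda$, but not on the frame.

### 4.1 Upper bounds

Given two sets of the same size, one of them dominates a large part of the other. The next proof shows that this part can be chosen to carry about half of the information.

**Proposition 9.** *Let $L=\log_2K$. For every frame and every $D\subseteq P$, the family $\mathcal B=\{B\subseteq[c]\setminus P\mid\rho_F(D\cup B)\le K\}$ satisfies*

$$\log_2|\mathcal B|\le2L+O(L^{2/3}\log L).$$

*Proof.* **Reduction to equal penalties.** Removing elements from $B$ cannot increase the score, so $|B|\le L$ for all $B\in\mathcal B$. Let $B^*\in\mathcal B$ have the largest penalty $\pi^*=\pi(D\cup B^*)$. Costs are at most $1$, so a member of penalty at most $\pi^*-L$ never scores more than $B^*$. There are thus at most $K$ such members.

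The other members fall into at most $(L+1)(L/\lambda+1)$ classes of equal size and equal penalty. It suffices to bound one class $\mathcal F$, with sets of size $k\ge1$. It has the following property.

$(*)$ *For each $B\in\mathcal F$, at most $K$ sets $T$ satisfy both $T\preceq B$ and $T\subseteq B'$ for some $B'\in\mathcal F$.*

Indeed, such a $T$ has $w(T)\le w(B)$ for all $w$, and $\pi(D\cup T)\le\pi(D\cup B')=\pi(D\cup B)$.

Apply $(*)$ to singletons $T$, with $B$ containing the largest label used by $\mathcal F$. It shows that $\mathcal F$ uses at most $K$ labels, so $\log_2|\mathcal F|\le L^2$.

**Regularization.** Write each member in decreasing order, $x_1>\dots>x_k$, and let $b=\lceil L^{1/3}\rceil$. Cut the positions into *segments*. Each position up to $b^2$ is a segment by itself. Later positions form consecutive segments of length $b$, the last possibly shorter. There are $n=O(L^{2/3})$ segments. Reading them in order represents $\mathcal F$ as the leaves of a tree of depth $n$.

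For $j=n,\dots,1$, group the nodes of depth $j-1$ by the largest power of two not exceeding their number of children. Keep the group with the most leaves. Call its power of two $d_j$, and keep exactly $d_j$ children of each of its nodes. At this stage all surviving nodes of depth $j$ have equally many leaves, so the step loses a factor of at most $2(L^2+1)$. The remaining family $\mathcal F'$ satisfies

$$|\mathcal F'|=\prod_{j=1}^nd_j\ge\frac{|\mathcal F|}{(2L^2+2)^n}.\tag{9}$$

Split $[b^2]$ into $b$ intervals of length $b$. One of them, $Q$, satisfies $\prod_{j\in Q\cap[k]}d_j\le|\mathcal F'|^{1/b}$.

**Comparison of two members.** Let $B,B'\in\mathcal F'$ have elements $x_i$ and $x'_i$. Let $I(B,B')$ be the set of segments outside $Q$ whose first position $u$ satisfies $x'_u\le x_u$. Let $T$ be the part of $B'$ lying in these segments.

We claim that $T\preceq B$. A position $i$ before $Q$ is a segment by itself, and we send $x'_i$ to $x_i$. For a position $i$ after $Q$, in a segment starting at $u$, we have $i-b<u$. Hence

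$$x'_i\le x'_u\le x_u\le x_{i-b},$$

and we send $x'_i$ to $x_{i-b}$. This map is injective because the $b$ positions of $Q$ were omitted.

Together, $I(B,B')$ and $I(B',B)$ cover all segments outside $Q$. So for at least half of the ordered pairs, $I=I(B,B')$ satisfies

$$\prod_{j\in I}d_j\ge|\mathcal F'|^{(1-1/b)/2}.\tag{10}$$

By averaging, there are a member $B$ and a set $I$ satisfying (10) such that $I(B,B')=I$ for at least $2^{-n-1}|\mathcal F'|$ members $B'$. The set $T$ determines the segments of $B'$ indexed by $I$, so each $T$ comes from at most $\prod_{j\notin I}d_j$ members. By $(*)$,

$$K\ge2^{-n-1}\prod_{j\in I}d_j\ge2^{-n-1}|\mathcal F'|^{(1-1/b)/2}.$$

With (9), this gives $\log_2|\mathcal F|\le2L+O(L/b+n\log L)$. □

**Proposition 10.** *Every frame satisfies $U_F(K)\le2^{l_0}K^{2+o(1)}$. Every compatible frame satisfies $U_F(K)\le K^{3+o(1)}$.*

*Proof.* The first bound follows by summing Proposition 9 over $D$. In a compatible frame, every $D'\subseteq P$ has zero penalty, so $w(D')\le w(D)$ implies that $D'$ scores at most as much as $D\cup B$. Hence $\rho_F(D\cup B)\le K$ forces $D$ to have rank at most $K$ in the problem without interactions on $P$. By Proposition 7, there are at most $K^{1+o(1)}$ such sets $D$. □

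### 4.2 Construction of nested interaction graphs

An *ordered graph* is a graph whose vertices are totally ordered. Its edges will be the unpenalized pairs, and the empty set counts as a clique. For a clique $S$, define

$$w_S(v)=2^{-\mathrm{Card}\{x\in S\,\mid\,x\ge v\}}.$$

This is a cost vector, and $w_S(S)<1$.

**Proposition 11.** *Let $t\ge0$ and $r\ge1$ be integers, and let $\varepsilon>0$. There is an integer $k$ such that, for every real $N\ge1$, some ordered graph $G$ and some family $\mathcal S$ of $k$-cliques satisfy the following, with constants depending only on $t,r,\varepsilon$.*

1. *$|\mathcal S|\ge N^t$, and $G$ has $O(N^t)$ cliques.*
2. *For each $S\in\mathcal S$, only $O(N^{(t+1)/2+\varepsilon})$ cliques $T$ satisfy $w_S(T)\le r$.*
3. *$G$ has $O(N^\varepsilon)$ vertices.*

*Proof.* We argue by induction on $t$, for all $r$ and $\varepsilon$ at once. For $t=0$, take the graph with no vertices and $\mathcal S=\{\emptyset\}$. Assume the result for $t$.

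**Properties 1 and 2 for $t+1$.** Take $G^+$ with parameters $(t,r,\varepsilon/r,\sqrt N)$ and clique size $k^+$. Put $r'=2^{k^+}r$, and take $G^-$ with parameters $(t,r',\varepsilon/r',\sqrt N)$. Arrange $n=\lceil N\rceil$ copies of each like nested parentheses:

$$G^-_1<\dots<G^-_n<G^+_n<\dots<G^+_1 .$$

Join every vertex of $G_a^-$ to every vertex of $G_a^+$, and add no other edges. Let $\mathcal S$ consist of the unions $S^-\cup S^+$ of distinguished cliques with the same index. Property 1 follows.

Let $S\in\mathcal S$ have index $a$. Let $T=T^-\cup T^+$ be a clique of index $a'$ with $w_S(T)\le r$.

- If $a'=a$, then $w_{S^+}(T^+)\le r$ and $w_{S^-}(T^-)\le r'$. This leaves $O(N^{(t+1)/2+\varepsilon})$ choices.
- If $a'<a$, then $w_S=1$ on $G^+_{a'}$, so $|T^+|\le r$. Property 3 leaves $O(N^{\varepsilon/2})$ choices for $T^+$, and property 1 leaves $O(N^{t/2})$ choices for $T^-$.
- If $a'>a$, then $w_S=2^{-k^+}$ on $G^-_{a'}$, so $|T^-|\le r'$. The previous count applies with the roles exchanged.

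Summing over $a'$ gives $O(N^{(t+2)/2+\varepsilon})$, which is property 2.

**Property 3 for $t+1$.** Let $m=\lceil(t+1)/\varepsilon\rceil$. Use the first step to build graphs $\Gamma_1,\dots,\Gamma_m$ successively. The graph $\Gamma_i$ has parameters $(t+1,r_i,\varepsilon,N^{1/m})$ and clique size $k_i$, where $r_i=2^{k_1+\dots+k_{i-1}}r$.

Order them as $\Gamma_1>\dots>\Gamma_m$, and add all edges between different graphs. Distinguish the unions $S=\bigcup_iS_i$ of distinguished cliques. On $\Gamma_i$ we have $w_S=(r/r_i)\,w_{S_i}$. Hence $w_S(T)\le r$ implies $w_{S_i}(T\cap\Gamma_i)\le r_i$ for each $i$. The counts in properties 1 and 2 multiply, so both properties persist. Since vertices are cliques, there are $O(N^{(t+1)/m})=O(N^\varepsilon)$ vertices. □

### 4.3 Lower bounds

In the following constructions $\mu_{i,i}=0$. Each such $\mu$ arises from a training set, namely the one made of all singletons and all unpenalized pairs.

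**Proposition 12.** *As $K\to\infty$, there are frames with $l_0=0$ and $U_F(K)\ge K^{2-o(1)}$, and compatible frames with $U_F(K)\ge K^{3-o(1)}$.*

*Proof.* Fix $t$ and apply Proposition 11 with $r=\varepsilon=1$. Choose $N$ so that the bound in property 2 equals $K/2$. Then $|\mathcal S|=\Omega(K^{2t/(t+3)})$. Put $\theta=\min(1,\lambda)/2$.

For the first claim, take the vertices of $G$ as labels, predict none of them, and penalize the non-adjacent pairs. Under the costs $\theta w_S$, a set $S\in\mathcal S$ scores less than $\theta$. Any set scoring no more is a clique $T$ with $w_S(T)\le1$. Hence $\rho_F(S)\le K$, and $U_F(K)\ge|\mathcal S|$.

For the second claim, let $M=\lfloor K/2\rfloor-1$. Take $M$ disjoint copies of $G$, followed by $M$ predicted labels:

$$G_M<\dots<G_1<u_1<\dots<u_M .$$

Penalize the non-adjacent pairs of unpredicted labels, and the pairs $\{u_a,v\}$ with $v\in G_a$. This frame is compatible.

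Let $S$ be a distinguished clique of $G_a$. Give the unpredicted labels the costs $\theta w_S$, which equal $\theta$ on $G_{a'}$ for $a'<a$. Give $u_1,\dots,u_a$ the cost $\theta$, and the other predicted labels the cost $2\theta$. The flip set $S\cup\{u_a\}$ then scores less than $2\theta\le\lambda$.

A flip set $T$ scoring no more has no penalty. It contains at most one predicted label, whose index is at most $a$. If $T$ meets $G_{a'}$, it must contain $u_{a'}$, so $a'\le a$. The case $a'<a$ would cost at least $2\theta$. Therefore $T$ is empty, a single predicted label, or $u_a$ together with a clique of $G_a$ of $w_S$-weight at most $1$.

The rank of $S\cup\{u_a\}$ is thus at most $1+M+K/2\le K$, and $U_F(K)\ge M|\mathcal S|$. Both claims follow because $t$ is arbitrary. □

*Remark 3.* The first construction has only $c=O(K^{2/(t+3)})$ labels. On these frames, PBECP has usefulness ratio $K^{-o(1)}$ by [10, Proposition 16], while no list algorithm guarantees more than $K^{-1+o(1)}$.

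Some assumption on the predicted labels is necessary.

**Proposition 13.** *For every multiple $c$ of $4$, some frame has $U_F(1)\ge2^{c/4}$.*

*Proof.* Predict all labels, and split them into consecutive groups of four. In each group, penalize the four pairs formed by one of the two outer labels and one of the two inner labels. A flip set has no penalty exactly when it contains the outer pair or the inner pair of each group.

Take $w_i=\theta i$, with $\theta>0$ so small that $w([c])<\min(1,\lambda)$. The two pairs of a group have the same cost. A small perturbation within each group makes any one of the $2^{c/4}$ choices the unique minimizer of the score. □

*Remark 4.* The restriction to binary $\mu$ also matters. The more general score of [10] allows the real penalties $\lambda\mu_{i,i}=1-i/c$. Take $P=\emptyset$ and $w_i=i/c$, and lower one cost $w_j$ slightly. Then $\{j\}$ has rank $2$, so $U_F(2)\ge c$.

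## 5 Conclusion

We determined how much of the search for a Label Powerset prediction set can be settled by ordinal information. Without interactions, one precomputed list serves every classifier, threshold and number of labels, with the optimal overhead $e^{(2+o(1))\sqrt{\ln K}}$. With binary interactions, the optimal length is $K^{2+o(1)}$ for a bounded number of predicted labels and $K^{3+o(1)}$ for compatible predicted labels. In terms of $K$, label interactions are therefore what gives score-driven pruning a polynomial advantage over a fixed list.

These results are asymptotic and count generated vectors, and we report no experiments. With interactions, the optimal list depends on the frame, and we do not give an efficient way to construct it. The lower bounds of Section 4 also approach their exponents very slowly, so shorter lists may exist for interaction matrices met in practice.
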